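\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Global stabilization of generic formations with binary distance
measurements and no bearings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

This paper studies distance-based formation control when an agent can only tell
whether each neighbor is too near or too far. The agents are single integrators
in $\R^d$, $d\ge2$, on a connected undirected graph. They share a clock and a
unit of length, and their motion and binary readings are free of noise, but they
have no bearings, no common frame and no communication. We give one randomized
controller, independent of the graph and of the target. For almost every target,
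it drives the agents from every initial configuration, almost surely, to a
static configuration with exactly the desired distances. Convergence is
exponential when speed and sampling rate are not capped. Under any fixed speed
limit and sampling period, a truncated version has error $O(e^{-c\sqrt T})$ at
time $T$. Lastly, for almost every target, a monotone quantizer of the distance
error permits exact convergence from periodic samples without bearings if and
only if it is not constant on any neighborhood of zero.

\section{Introduction}

A basic question in formation control is how little the agents need to sense.
The standard gradient controller \cite{krick} uses the distance and the bearing
of each neighbor. Sun, Garcia de Marina, Anderson and Cao \cite{sun} showed that
the distance can be reduced to the sign of the distance error, extending a
result for triangles \cite{liu}. Their controller reaches a minimally and
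infinitesimally rigid target in finite time. It still needs exact bearings, and
the initial shape must be close to the target. The global problem for general
shapes is described there as open. Binary measurements of relative coordinates
are used in \cite{jafarian}, but they require a common orientation.

These two restrictions have been addressed separately. Bearings can be dropped
when real-valued distances are available, by stop-and-go localization
\cite{cao}, circular motions \cite{jiang} or Lie bracket approximations
\cite{suttner}. The last method gives local stability without a common clock.
Almost global convergence from relative positions is known for triangulated
planar formations \cite{chen}, and recently for planar formations on any
connected graph, using prescribed angles and communication \cite{zhao}. Random
motion with very simple sensors has been used for gathering \cite{gather} and
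dispersion \cite{barel}. We know of no earlier controller that stabilizes a
general rigid formation, even locally, from the signs of the distance errors
alone.

We show that these signs suffice globally, for synchronized agents with exact
motion and noise-free readings on a connected undirected graph. Each agent makes
random excursions of growing size until each of its bits has changed once. It
then takes a small, randomly perturbed step towards the places where the changes
occurred. The main results are as follows.
\begin{itemize}
\item For almost every target, the distance errors at the start of each round
decay exponentially in mean square from every initial configuration, and the
agents almost surely converge to a static correct formation. The gain depends
only on the dimension. For every infinitesimally rigid target, which includes
all those of \cite{sun}, these errors still tend to zero almost surely
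(Theorem~\ref{thm:main}). Here speed and sampling rate are not capped.
\item For almost every target, global almost sure convergence survives any speed
limit and any fixed sampling period (Theorem~\ref{thm:caps}).
\item In this sampled setting, and for the same targets, a dead zone around zero
error is the only feature of a monotone quantizer that prevents exact
convergence (Theorem~\ref{thm:quant}).
\end{itemize}

Several ingredients have precedents. Adapting the scale of a coarse measurement
is the zooming idea of \cite{brockett}. Random binary queries are used to
estimate the normal of a surface in \cite{hop}. Our local Lyapunov function is
the usual one for randomized projection methods \cite{strohmer}. Unsatisfied
agents act at random in decentralized constraint solving \cite{duffy}, and we
join the local and global estimates as in \cite{hairer}. The new point is
Lemma~\ref{lem:edge}. Although all agents probe at once, the \emph{first} change
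of a shared bit gives its two agents steps whose means are equal, opposite and
directed along the edge. Their size scales with the error, which neither agent
measures.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} presents and
analyzes the controller. Section~\ref{sec:caps} treats limited speed and
sampling, and Section~\ref{sec:quant} treats general quantizers. An example and
conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $d\ge2$, and let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected
undirected graph with $n\ge2$ vertices and $m$ edges. Agent $i$ has neighbor set
$\mathcal N_i$ and degree $n_i$. For $x=(x_1,\dots,x_n)\in\R^{dn}$ we put
$\|x\|_W^2=x^\top Wx$, where $W=\operatorname{diag}(n_i)\otimes I_d$. We write
$\hat z=z/\|z\|$, and let $\hat z$ be any unit vector if $z=0$.

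The letters $C,c$ denote positive constants that may change from line to line.
They may depend on $d$, the graph, the target and the gains $\gamma,\beta$
below. Unless stated otherwise, they do not depend on the current configuration,
the time or the parameter $f_0$.

\subsection{Graph rigidity}

Each edge has a desired length $\ell_{ij}>0$ and a distance error
$e_{ij}(x)=\|x_j-x_i\|-\ell_{ij}$. We assume that the set $Z=\{x:e(x)=0\}$ of
\emph{realizations} is nonempty. It is compact modulo translations because
$\mathcal G$ is connected.

Let $F$ be the map that sends $x$ to its squared edge lengths. A configuration
is \emph{regular} if the Jacobian of $F$ attains its maximal rank there. On $Z$
this Jacobian has the same kernel as the Jacobian $R(x)$ of $e$, the normalized
rigidity matrix. A realization is \emph{infinitesimally rigid} if $\ker R$ is
the tangent space of its congruence class \cite{asimow}.

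\begin{definition}
The target is \emph{nondegenerate} if every realization is regular.
\end{definition}

The next fact is standard; compare \cite{connelly}.

\begin{lemma}\label{lem:generic}
For almost every $p^*\in\R^{dn}$, the target $\ell_{ij}=\|p_j^*-p_i^*\|$ is
nondegenerate.
\end{lemma}

\begin{proof}
Let $\kappa$ be the maximal rank and $\Sigma$ the set of non-regular points. By
the semialgebraic Sard theorem \cite{bcr}, $F(\Sigma)$ has dimension less than
$\kappa$. Every nonempty open set contains a regular point, so its image
contains a $\kappa$-dimensional manifold. The semialgebraic set
$F^{-1}(F(\Sigma))$ therefore has empty interior, and hence measure zero.
\end{proof}

Below, $Z'$ denotes either $Z$, for a nondegenerate target, or the congruence
class of an infinitesimally rigid realization. In both cases $Z'$ is a closed
submanifold with tangent spaces $\ker R$. In the first case this follows from
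the constant rank theorem. Define
\[
D(x)=\min_{p^*\in Z'}\|x-p^*\|_W,\qquad
\lambda=\min_{p^*\in Z'}\lambda^+_{\min}\big(W^{-1}R(p^*)^\top R(p^*)\big),
\]
where $\lambda_{\min}^+$ is the smallest nonzero eigenvalue. Constant rank and
compactness modulo translations give $\lambda>0$.

\begin{lemma}\label{lem:error}
For every configuration,
\[
\|e\|^2\le 2D^2,\qquad D\le C(1+\|e\|),\qquad \|e\|\ge\sqrt\lambda\,D-CD^2 .
\]
If $Z'=Z$, then also $\|e\|\ge cD$.
\end{lemma}

\begin{proof}
Let $p^*$ be a nearest point of $Z'$ and put $\omega=x-p^*$. The first bound
follows from $|e_{ij}|\le\|\omega_j-\omega_i\|$, and the second from
connectivity. The vector $\omega$ is $W$-orthogonal to $\ker R(p^*)$, so
$\|R(p^*)\omega\|\ge\sqrt\lambda D$. Each entry of $e-R(p^*)\omega$ lies between
$0$ and $\|\omega_j-\omega_i\|^2/(2\ell_{ij})$, which gives the third bound. The
last claim follows from the third bound for small $D$, from the second for large
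$D$, and from compactness modulo translations in between.
\end{proof}

\subsection{Agents and binary sensors}

Agent $i$ obeys $\dot p_i=Q_iu_i$, where $Q_i$ is an unknown constant orthogonal
matrix. The agents share a clock and have independent sources of randomness. The
only measurement is one bit per edge, available to both of its agents. An edge
reads \emph{long} if $e_{ij}>0$ and \emph{short} if $e_{ij}<0$. Either reading
may be fixed as the convention for $e_{ij}=0$. An agent can tell its own edges
apart. It need not know $n$, the rest of the graph or any of the numbers
$\ell_{ij}$, which enter only as the thresholds of the sensors.

\section{Formation control with binary measurements only}\label{sec:main}

\subsection{The probing controller}

Fix parameters
\begin{equation}\label{eq:gains}
0<\gamma\le\frac1{3000\,d},\qquad 0<\beta<1,\qquad 0<f_0\le1,
\end{equation}
and put $f_t=f_0\beta^t$. The numerical constants in this paper are not
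optimized. Round $t=0,1,\dots$ occupies the time interval $[t,t+1]$. Its first
half is divided into slots $k=0,1,\dots$ of lengths $1/(2(k+1)(k+2))$. The slots
of round $t$ have radii
\begin{equation}\label{eq:radii}
r_0=f_t,\qquad r_{k+1}=(1+\eta_k)r_k,\qquad
\eta_k=\frac{1}{120\,(1+r_k^{d+1})},
\end{equation}
which increase to infinity. In each round, agent $i$ uses fresh independent
vectors $\xi_i^k\sim N(0,I_d)$ and $\zeta_i\sim N(0,I_d/d)$ as follows.
\begin{enumerate}
\item At time $t$ it reads its bits. We call $p_i(t)$ its base point.
\item In slot $k$ it travels to $p_i(t)+r_k\xi_i^k$, reads its bits at the
middle of the slot, and returns. Let $K_{ij}$ be the first slot in which the bit
of edge $ij$ \emph{flips}, that is, differs from its reading in step 1. The
agent stores its own displacement in that slot,
\[
v_{ij}=r_{K_{ij}}\,\xi_i^{K_{ij}} .
\]
It stops probing once each of its edges has flipped.
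\item In the second half of the round it moves in a straight line to
\begin{equation}\label{eq:law}
p_i(t+1)=p_i(t)+\frac{\gamma}{n_i}\sum_{j\in\mathcal N_i}
\big(v_{ij}+\|v_{ij}\|\,\zeta_i\big).
\end{equation}
\end{enumerate}
The random vectors are isotropic, so each agent can draw them in its own frame,
and the matrices $Q_i$ do not affect the distribution of the trajectory. Between
rounds an agent remembers only the time.

\begin{remark}(\textbf{Role of each part})
Small radii grow geometrically, so that the first flip occurs at about the scale
of the error. Large radii grow more slowly, so that a distant neighbor is not
missed. The term with $\zeta_i$ fades near a realization, but it persists at an
incorrect equilibrium, where the mean steps cancel and the errors do not vanish.
\end{remark}

\subsection{Properties of the controller}

Let $\mathcal F_t$ be the history before round $t$, and let $\E_t$ and $\Prob_t$
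denote conditioning on it. We abbreviate $e(p(t))$ and $D(p(t))$ to $e(t)$ and
$D(t)$.

We first fix a round, its base points and one edge $ij$. In the next lemma we
drop indices and write
\[
z=p_j(t)-p_i(t),\qquad e=\|z\|-\ell,\qquad f=f_t,\qquad s=|e|+f,
\]
\[
S=\sum_{k\le K}r_k^2\big(\|\xi_i^k\|^2+\|\xi_j^k\|^2\big),\qquad
H=\E\big(\|v_{ij}\|^2+\|v_{ji}\|^2\big).
\]

\begin{lemma}\label{lem:edge}
The index $K$ is almost surely finite, and the following hold.
\begin{itemize}
\item[(a)] $\E r_K^2\le Cs^2$ and $\E(r_K^{d+3}+S)\le C(s^2+s^{d+3})$.
\item[(b)] $H\le366\,d\,s^2+C\min\{1,s^3\}$. In particular, $H\le Cs^2$.
\item[(c)] $\E v_{ij}=-\E v_{ji}=\frac12\phi\hat z$ for a scalar $\phi$ with
$|\phi|\le\sqrt{2H}$. For a long edge, $\phi\ge e$. For a short edge with
$z\ne0$, $\phi\le e+H/\|z\|$.
\item[(d)] $\|v_{ij}\|+\|v_{ji}\|\ge|e|$. If $e\ne0$ and $0<\theta<1$, then
$\Prob(\|v_{ij}\|\le\theta^2)\le C(\theta^2/e^2+\theta^d)$.
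\end{itemize}
\end{lemma}

\begin{proof}
Both agents keep probing until this edge flips, so the other edges play no role.
The vectors $g_k=\xi_j^k-\xi_i^k$ and $h_k=\xi_j^k+\xi_i^k$ are all independent
and $N(0,2I_d)$. The relative position in slot $k$ is $z+r_kg_k$, so $K$ depends
only on the $g_k$. With $w=r_Kg_K$,
\begin{equation}\label{eq:split}
v_{ij}=\tfrac12(r_Kh_K-w),\qquad v_{ji}=\tfrac12(r_Kh_K+w).
\end{equation}

\emph{Radii.} From \eqref{eq:radii} we have
$r_{k+1}^2-r_k^2\ge2\eta_kr_k^2$,
$r_{k+1}^{d+1}-r_k^{d+1}\ge\eta_kr_k^{d+1}$ and
$\eta_k/2\le\log(r_{k+1}/r_k)\le\eta_k$. Summation gives, for
$\rho'\ge\rho\ge f$,
\begin{align}
\textstyle\sum_{l\le k}r_l^2&\le61\,r_k^2(1+r_k^{d+1}),\label{eq:r1}\\
k&\le120\big(2\log(r_k/f)+r_k^{d+1}\big),\label{eq:r2}\\
\#\{k:\rho\le r_k\le\rho'\}&\ge(1+\rho^{d+1})\big(120\log(\rho'/\rho)-1\big).
\label{eq:r3}
\end{align}

\emph{Flip probabilities.} A slot with $|e|\le r_k\le\ell/(25d)$ produces a flip
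with probability at least $1/30$. Indeed, $\Prob(\hat z^\top g_k\ge2)>0.078$,
and $\Prob(\|g_k\|^2>50d)\le0.04$ by Markov's inequality. A short edge flips if
$\hat z^\top g_k\ge2$. A long edge flips if $\hat z^\top g_k\le-2$ and
$\|g_k\|^2\le50d$, since then
\[
\|z+r_kg_k\|^2\le\|z\|^2-2\|z\|r_k<(\|z\|-r_k)^2\le\ell^2 .
\]
Put $\bar s=\min\{1,\ell/(25d)\}$. Independence of the slots and \eqref{eq:r3}
give
\begin{equation}\label{eq:tail1}
\Prob(\text{no flip at radii in }[s,\rho])\le2(s/\rho)^4,
\qquad s\le\rho\le\bar s .
\end{equation}
A slot with $r_k\ge\|z\|+\ell$ produces a flip with probability at least
$cr_k^{-d}$. For a short edge the event $\hat z^\top g_k\ge2$ again suffices.
For a long edge it suffices that $g_k$ lie in the open ball of radius $\ell/r_k$
about $-z/r_k$, which is contained in the unit ball. By \eqref{eq:r3},
\begin{equation}\label{eq:tail2}
\Prob(\text{no flip at radii in }[\rho,2\rho])\le\exp(-c\rho),
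\qquad \rho\ge\|z\|+\ell+1 .
\end{equation}
In particular, $K<\infty$ almost surely.

\emph{Moments.} Integrating \eqref{eq:tail2} gives, for all $s$,
\begin{equation}\label{eq:large}
\E r_K^2\le8e^2+C,\qquad \E r_K^{d+3}\le C(1+s^{d+3}).
\end{equation}
If $s\le\bar s$, then \eqref{eq:tail1} and \eqref{eq:tail2} concern disjoint
sets of slots, so $\Prob(r_K>\rho)\le Cs^4\exp(-c\rho)$ for $\rho\ge\bar s$.
Together with \eqref{eq:tail1}, this gives
\begin{equation}\label{eq:small}
\E r_K^2\le3s^2+Cs^4,\qquad \E r_K^{d+3}\le Cs^4\qquad(s\le\bar s).
\end{equation}
The event $\{K\ge k\}$ is independent of the vectors of slot $k$. Hence, by
\eqref{eq:r1},
\[
\E S=2d\,\E\sum_{k\le K}r_k^2\le122\,d\,\E\big(r_K^2+r_K^{d+3}\big).
\]
This proves (a). Since $H\le\E S$, it also proves (b) for $s\le\bar s$.

For $s>\bar s$ it remains to show that $H\le366ds^2+C$. A short edge has
$s\le\ell+1$, so $H\le C$ by (a). A long edge has $\|w\|\le e+2\ell$, so
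\eqref{eq:split} and \eqref{eq:large} give
$H=d\,\E r_K^2+\frac12\E\|w\|^2\le9de^2+C$.

\emph{Means.} Independence gives $\E(r_Kh_K)=0$. The distribution of $w$ is
invariant under the orthogonal maps that fix $z$. Thus $\E w=-\phi\hat z$, with
$\phi^2\le\E\|w\|^2\le2H$. For a long edge, $\|z+w\|\le\ell$ implies
$\hat z^\top w\le-e$. For a short edge, $\|z+w\|\ge\ell$ implies
\[
2\|z\|\,\hat z^\top w+\|w\|^2\ge\ell^2-\|z\|^2\ge-2\|z\|e .
\]
Taking expectations proves (c).

\emph{Small steps.} A flip requires $\|w\|\ge|e|$, which gives the first claim
of (d). By \eqref{eq:r1},
\[
\Prob(r_K\le\theta)\le\sum_{r_k\le\theta}\Prob(r_k\|g_k\|\ge|e|)
\le C\theta^2/e^2 .
\]
Given all the $g_k$, the vector $v_{ij}$ is Gaussian with covariance
$\frac12r_K^2I_d$. Therefore
$\Prob(\|v_{ij}\|\le\theta^2,\ r_K>\theta)\le C\theta^d$.
\end{proof}

From here on, $e$ again denotes the vector of all errors. Given all the probes
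of a round, the next base points are independent Gaussian vectors. That of agent
$i$ has covariance $\sigma_i^2I_d$, where
\begin{equation}\label{eq:sigma}
\sigma_i=\frac{\gamma}{n_i\sqrt d}\sum_{j\in\mathcal N_i}\|v_{ij}\| .
\end{equation}
One incorrect edge can therefore set the whole formation in motion.

\begin{lemma}\label{lem:reach}
For all $0<\epsilon\le L$ and $\delta>0$ there is $\alpha>0$, independent of $t$
and $f_0$, such that $\Prob_t(D(t+n)\le\delta)\ge\alpha$ whenever
$\epsilon\le\|e(t)\|\le L$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\epsilon$, $L$ and $\delta$. Translate so
that $p_1(t)=0$. All base points then lie in a fixed ball. Let $\mathcal S$ be
the nonempty set of agents incident to an edge with
$|e_{ij}|\ge\min\{1,\epsilon/\sqrt m\}$.

By Lemma~\ref{lem:edge}(b),(d) and a union bound, with probability at least
$1/2$ we have $\|v_{ij}\|\le C$ for all $i$ and $j\in\mathcal N_i$, and
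$\sigma_i\ge c$ for all $i\in\mathcal S$. Condition on such probes, and
prescribe a fixed ball for each agent of $\mathcal S$. With probability bounded
below, each of these agents lands in its ball, while every other agent has
$\|\zeta_i\|\le1$ and so moves a bounded distance.

Choose the balls far enough from each other and from the origin that every edge
meeting $\mathcal S$ then has error at least $1$. The new configuration lies in
a fixed bounded set, and the new set $\mathcal S$ contains the old one and all
its neighbors. After $n-1$ such rounds, $\mathcal S=\mathcal V$ by connectivity.
In one more round, prescribe small balls about the points of a fixed
$p^*\in Z'$. The product of the $n$ lower bounds is the required $\alpha$.
\end{proof}

\subsection{Convergence analysis}

The main result is the following. By Lemma~\ref{lem:generic}, its first part
applies to almost every target on every connected graph.

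\begin{theorem}\label{thm:main}
Apply the controller \eqref{eq:gains}--\eqref{eq:law} from an arbitrary initial
configuration.
\begin{itemize}
\item[(i)] Suppose the target is nondegenerate. There are $C$ and $\mu<1$,
independent of $p(0)$ and $f_0$, such that
\begin{equation}\label{eq:ges}
\E\|e(t)\|^2\le C\mu^t\big(\|e(0)\|^2+f_0^2\big),\qquad t=0,1,\dots
\end{equation}
Almost surely the whole trajectory, probes included, converges to a point
$p_\infty\in Z$, and
\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}\|p(T)-p_\infty\|^{2/T}
\le\nu:=\max\{\beta^2,\,1-\gamma\lambda/2\}.
\end{equation}
\item[(ii)] Suppose only that some realization is infinitesimally rigid. Then
$e(t)\to0$ almost surely as $t\to\infty$ through the integers.
\end{itemize}
\end{theorem}

We take $Z'=Z$ in part (i), and the congruence class of the infinitesimally
rigid realization in part (ii). Both parts rest on one drift inequality, which
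holds at every configuration.

\begin{lemma}\label{lem:drift}
For every $t$,
\begin{equation}\label{eq:drift}
\E_tD(t+1)^2\le D(t)^2-\frac\gamma2\|e(t)\|^2+C\min\{1,D(t)^3\}+Cf_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $D=D(t)$, $e=e(t)$, $f=f_t$ and $\Delta=p(t+1)-p(t)$. Let $p^*\in Z'$ be
nearest to $p(t)$. For an edge $ij$ let $z,s,H,\phi$ be as in
Lemma~\ref{lem:edge}. Put $z^*=p_j^*-p_i^*$ and $a=\|z-z^*\|$, so that
$|e_{ij}|\le a\le\sqrt2D$. By Lemma~\ref{lem:edge}(c),
\begin{equation}\label{eq:expand}
\E_t\|p(t+1)-p^*\|_W^2=D^2+\gamma\sum_{\mathcal E}J+\E_t\|\Delta\|_W^2,
\end{equation}
where $J=-\phi\,\hat z^\top(z-z^*)=-\phi(e_{ij}+\psi)$ and
\[
0\le\psi=\ell_{ij}-\hat z^\top z^*
=\frac{\ell_{ij}}2\|\hat z-\hat z^*\|^2\le\frac{2a^2}{\ell_{ij}} .
\]

For a long edge, $\phi\ge e_{ij}\ge0$ gives $J\le-e_{ij}^2$. For a short edge
with $a\le\ell_{ij}/2$ we have $\|z\|\ge\ell_{ij}/2$ and $H\le C(a+f)^2$, so
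\[
J\le-e_{ij}^2+\frac{|e_{ij}|H}{\|z\|}+\sqrt{2H}\,\psi
\le-e_{ij}^2+C(a^3+f^3).
\]
For a short edge with $a>\ell_{ij}/2$, both $J$ and $e_{ij}^2$ are bounded. In
all three cases, $J\le-e_{ij}^2+C\min\{1,D^3\}+Cf^2$.

The vector $\zeta_i$ is independent of the probes and has mean zero, and
$\E\|\zeta_i\|^2=1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:edge}(b)
therefore give
\begin{equation}\label{eq:variance}
\E_t\|\Delta\|_W^2\le2\gamma^2\sum_{\mathcal E}H
\le1464\,d\,\gamma^2\|e\|^2+C\min\{1,D^3\}+Cf^2 .
\end{equation}
Since $1464\,d\gamma\le1/2$, substitution in \eqref{eq:expand} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:error} and~\ref{lem:drift}, for each
$\nu_1\in(1-\gamma\lambda/2,1)$ there is $\delta\in(0,1)$ such that
\begin{equation}\label{eq:local}
\E_tD(t+1)^2\le\nu_1D(t)^2+Cf_t^2\qquad\text{if }D(t)\le\delta .
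\end{equation}
Fix such a pair and put $A=\min\{D^2,\delta^2\}$. Since $A\le\delta^2$, at every
configuration we have
\begin{equation}\label{eq:A}
\E_tA(t+1)\le A(t)-(1-\nu_1)A(t)\mathbf 1_{\{D(t)\le\delta\}}+Cf_t^2 .
\end{equation}

\emph{Part (i), mean square convergence.} Here $\|e\|\ge cD$ and
$\min\{1,D^3\}\le A/\delta^2$. Iterating \eqref{eq:drift} and \eqref{eq:A} over
$n$ rounds gives constants $c_1\in(0,1)$ and $C_1\ge1$ with
\begin{align*}
\E_tD(t+n)^2&\le(1-c_1)D(t)^2+C_1A(t)+Cf_t^2,\\
\E_tA(t+n)&\le A(t)+Cf_t^2 .
\end{align*}
Put $L_1=2C_1\delta^2/c_1$. When $D(t)^2\le L_1$, the second bound improves to
\[
\E_tA(t+n)\le(1-c_2)A(t)+Cf_t^2
\]
for some $c_2>0$. For $D(t)\le\delta$ this follows from \eqref{eq:A}. For
$\delta^2<D(t)^2\le L_1$ it follows from Lemma~\ref{lem:reach}, by which
$A(t+n)\le\delta^2/4$ with probability bounded below.

Consider the Lyapunov function $V=A+\varepsilon D^2$ with
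$\varepsilon=c_2/(2C_1)$. In both cases $D(t)^2\le L_1$ and $D(t)^2>L_1$, the
bounds above yield
\[
\E_tV(t+n)\le V(t)-\tfrac12\varepsilon c_1D(t)^2+Cf_t^2 .
\]
As $\varepsilon D^2\le V\le(1+\varepsilon)D^2$, this gives
$\E V(t+n)\le(1-c)\E V(t)+Cf_0^2\beta^{2t}$. Iterate this inequality, use
\eqref{eq:drift} for the rounds between multiples of $n$, and apply
Lemma~\ref{lem:error}. This proves \eqref{eq:ges}, and we may take
$\mu\ge\beta^2$. In particular $\sum_t\E D(t)^2<\infty$, so $D(t)\to0$ almost
surely.

\emph{Part (i), convergence of the trajectory.} Let $M_t$ be the largest of all
radii, probe lengths and step lengths used in round $t$. With
$s_t=\|e(t)\|+f_t$, Lemma~\ref{lem:edge}(a),(b) and \eqref{eq:variance} give
\begin{equation}\label{eq:M}
\E_tM_t^2\le C\big(s_t^2+s_t^{d+3}\big).
\end{equation}
Take $\nu<\nu_1<\nu_2<1$, with $\delta$ as in \eqref{eq:local}. Fix $t_0$, and
let $\mathcal B_t$ be the event that $D\le\delta$ at times $t_0,\dots,t$. Then
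\begin{equation}\label{eq:stopped}
\E[D(t+1)^2;\mathcal B_{t+1}]\le\nu_1\E[D(t)^2;\mathcal B_t]+Cf_t^2 .
\end{equation}
With \eqref{eq:M}, this gives $\E[M_t^2;\mathcal B_t]=O(\nu_1^t)$. Thus
$\sum_t\nu_2^{-t}M_t^2\mathbf 1_{\mathcal B_t}$ is almost surely finite. Since
$D(t)\to0$, almost surely all the events $\mathcal B_t$ occur for some $t_0$.
Hence $M_t=O(\nu_2^{t/2})$. The steps are summable and the probes vanish at this
rate, so $p(T)$ converges to a point of $Z$. Letting $\nu_2\downarrow\nu$ proves
\eqref{eq:rate}.

\emph{Part (ii).} Let $\mathcal C$ be the event $D(t)\to0$. We claim that for
each $\epsilon\in(0,1]$ there is $\alpha_\epsilon>0$ such that, for all large
$t$,
\begin{equation}\label{eq:capture}
\Prob_t(\mathcal C)\ge\alpha_\epsilon\qquad\text{if }\|e(t)\|\ge\epsilon .
\end{equation}
This suffices. Outside $\mathcal C$, L\'evy's zero--one law gives
$\Prob_t(\mathcal C)\to0$ almost surely, so $\|e(t)\|<\epsilon$ eventually. On
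$\mathcal C$, Lemma~\ref{lem:error} gives $e(t)\to0$.

By \eqref{eq:A}, the process $Y_t=A(t)+C\sum_{l\ge t}f_l^2$ is a nonnegative
supermartingale, and $\sum_tA(t)\mathbf 1_{\{D(t)\le\delta\}}<\infty$ almost
surely. If $t$ is large and $D(t)\le\delta/2$, then $Y_t\le\delta^2/2$. By the
maximal inequality, $D$ then stays below $\delta$ forever with probability at
least $1/2$, and in that case $D\to0$. Together with Lemma~\ref{lem:reach}, this
proves \eqref{eq:capture} on $\{\epsilon\le\|e(t)\|\le L\}$ for any fixed $L$.

It remains to treat $\|e(t)\|>L$. Put $\rho=2\max\ell_{ij}+2$. Choose
$L\ge1+\rho\sqrt n$ so large that \eqref{eq:drift} gives
$\E_tD(t+1)^2\le D(t)^2-1$ whenever $\|e(t)\|>L$. The first time $t'>t$ with
$\|e(t')\|\le L$ is then almost surely finite. We show that $\|e(t')\|\ge1$ with
probability bounded below.

Consider any round $l$ with $\|e(l)\|>L$, and condition on its probes. By
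Lemma~\ref{lem:edge}(d) and \eqref{eq:sigma}, some agent $i$ has $\sigma_i\ge c$.
Let $y\in\R^{dn}$ displace this agent alone by a vector of length $\rho$. If
$\|e(x)\|<1$, then $1\le\|e(x\pm y)\|\le L$. Moreover, a Gaussian density
$\varphi$ on $\R^d$ with covariance $\sigma_i^2I_d$ satisfies
\[
\varphi(x_i+y_i)+\varphi(x_i-y_i)
\ge2\exp\big(-\rho^2/(2\sigma_i^2)\big)\varphi(x_i).
\]
Integrating over $\{x:\|e(x)\|<1\}$ and then over the probes gives
\[
\Prob_l\big(1\le\|e(l+1)\|\le L\big)\ge c\,\Prob_l\big(\|e(l+1)\|<1\big).
\]
Multiply by $\mathbf 1_{\{t'>l\}}$, apply $\E_t$ and sum over $l\ge t$. This
yields $\Prob_t(1\le\|e(t')\|\le L)\ge c/(1+c)$. The bounded case, applied at
time $t'$, completes the proof of \eqref{eq:capture}.
\end{proof}

\begin{remark}(\textbf{Comparison with exact measurements})
With exact distances and bearings one could take in each round the gradient step
$(h/n_i)\sum_je_{ij}\hat z_{ij}$, where $z_{ij}=p_j-p_i$. Its linearization is
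$I-hW^{-1}R^\top R$. The matrix $W^{-1}R^\top R$ has size $dn$ and trace $n$, so
stability requires $h\le2d$. At the worst-conditioned realization, the squared
error of the mode with eigenvalue $\lambda$ is then multiplied by at least
$1-4d\lambda$ per round. With $\gamma=1/(3000d)$ and $\beta=1/2$, the factor in
\eqref{eq:rate} is $1-\lambda/(6000d)$. The two gaps differ by a factor that
depends only on the dimension.

This comparison is asymptotic. The global constant $\mu$ may be extremely close
to $1$, as one should expect, since realizing prescribed edge lengths is NP-hard
\cite{saxe}.
\end{remark}

\begin{remark}(\textbf{Number of bits})
In part (i), suppose that $\beta^2>1-\gamma\lambda/2$. Then \eqref{eq:stopped}
holds with some $\nu_1<\beta^2$, so $\E[s_t^2;\mathcal B_t]=O(f_t^2)$. By
\eqref{eq:r2}, $K\le120(r_K^2/f_t^2+r_K^{d+1})$. Lemma~\ref{lem:edge}(a) thus
shows that $\E[K;\mathcal B_t]$ is bounded in $t$. Hence, for a given initial
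configuration and any fixed confidence below one, accuracy $\epsilon$ costs
$O(\log(1/\epsilon))$ readings per edge.

This order in $\epsilon$ is optimal. Once its random choices are fixed, a
controller that has read at most $N$ bits in total has fewer than $2^{N+1}$
possible histories. The displacement it selects after each history achieves
accuracy $\epsilon$ for only a fraction $O(\epsilon)$ of the initial
configurations in a given ball.
\end{remark}

\section{Formation control with bounded speed and periodic sampling}
\label{sec:caps}

The controller of Section~\ref{sec:main} uses finitely many probes per round,
but neither their number nor the speed has a deterministic bound. We now require
that $\|u_i\|\le\bar u$ and that bits be read only at multiples of a period
$\tau$.

Give round $t$ a length budget $\Lambda_t$. Let $b_0=2$ and
$b_{j+1}=b_j^{2d+6}$, and put
\[
\Lambda_t=
\begin{cases}
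b_j&\text{if }b_{j+1}\le t<b_{j+1}+b_j\text{ for some }j\ge0,\\
(t+1)^{-2}&\text{otherwise.}
\end{cases}
\]
The \emph{truncated controller} keeps only the slots with $r_k\le\Lambda_t$,
followed by one slot for the step \eqref{eq:law}. Each slot lasts
$2\tau\lceil\Lambda_t/(\tau\bar u)\rceil$, so the timetable is known in advance
and both limits are respected. An agent abandons the round and rests at its base
point if its next probe or step would be longer than $\Lambda_t$. It does the
same if the slots end before all its edges have flipped.

\begin{theorem}\label{thm:caps}
Suppose the target is nondegenerate, and let $\bar u,\tau>0$ be arbitrary. From
every initial configuration, the truncated controller almost surely drives the
agents to a point $p_\infty\in Z$. There is $c>0$ such that, almost surely,
$\|p(T)-p_\infty\|\le\exp(-c\sqrt T)$ for all large $T$.
\end{theorem}

\begin{proof}
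In this proof $t$ counts rounds, and constants may also depend on $p(0)$, $f_0$,
$\bar u$ and $\tau$. A base point moves by at most $\Lambda_t$ in round $t$. For
$j\ge1$, the error at the start of round $b_{j+1}$ therefore satisfies
\[
\|e\|\le C\Big(1+\sum_{l<j}b_l^2\Big)\le Cb_j^{1/(d+3)} .
\]
Start the untruncated controller in that round, from the same base points and
with the same random vectors. The two controllers make the same moves as long as
the untruncated one has $M_t\le\Lambda_t$. By \eqref{eq:M} and the inequality
$\min\{1,y\}\le y^{2/(d+3)}$,
\[
\Prob_t(M_t>\Lambda_t)\le Cs_t^2\big(\Lambda_t^{-2}+\Lambda_t^{-4/(d+3)}\big).
\]
The constants in \eqref{eq:ges} do not depend on $f_0$, so
$\E s_t^2\le Cb_j^{2/(d+3)}\mu^{t-b_{j+1}}$. The probability that the two
controllers ever differ is thus at most
\[
Cb_j^{-2/(d+3)}+Cb_j\sum_{l\ge b_j}\mu^l(b_{j+1}+l+1)^4 ,
\]
which tends to zero as $j\to\infty$. Almost surely, then, the truncated
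controller agrees with an untruncated one from some round on. By
Theorem~\ref{thm:main}(i), it converges at the rate \eqref{eq:rate} per round.

By \eqref{eq:r2}, round $t$ has $O(t+1)$ slots, each of duration
$O(1+\Lambda_t)$. Since $\sum_{l\le t}\Lambda_l=O(t+1)$, the first $t$ rounds
take time $O(t^2)$. This gives the stated bound.
\end{proof}

\section{General monotone quantizers}\label{sec:quant}

Let $q:\R\to\R$ be nondecreasing with countable range, and suppose that the only
measurements are the values $q(e_{ij})$ at multiples of $\tau$. A
\emph{controller} now means any measurable rule that determines the inputs from
the time, the past samples and a random seed independent of $p(0)$.

\begin{theorem}\label{thm:quant}
Suppose the target is nondegenerate.
\begin{itemize}
\item[(i)] If $q$ is not constant on any neighborhood of $0$, then the truncated
controller can be implemented, and the conclusion of Theorem~\ref{thm:caps}
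holds.
\item[(ii)] If $q$ is constant on a neighborhood of $0$, then under every
controller, even a centralized one, $\Prob(e(p(T))\to0)=0$ for almost every
initial configuration.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), monotonicity implies that either $q(y)>q(0)$ for all $y>0$, or
$q(y)<q(0)$ for all $y<0$. Comparing $q(e_{ij})$ with $q(0)$ therefore yields
the long/short bit, under one of the two conventions at zero.

In case (ii), fix the frames, the seed and an edge $ij$. If $e(p(T))\to0$, then
the sequence of samples is eventually constant, and there are only countably
many such sequences. Each of them determines the inputs, and hence the change
$a(T)$ of $p_j-p_i$ between times $0$ and $T$. If the sequence arises from a
trajectory with $e\to0$, then $a(T)$ has a finite limit point $a_\infty$ as
$T\to\infty$. Every initial configuration that produces this sequence and has
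$e\to0$ then satisfies
\[
\|p_j(0)-p_i(0)+a_\infty\|=\ell_{ij}.
\]
For each seed, the successful initial configurations thus lie in a countable
union of null sets. Fubini's theorem finishes the proof.
\end{proof}

\begin{remark}(\textbf{The four quantizers of \cite{sun}})
The signum, logarithmic and asymmetric uniform quantizers fall under case (i),
and the symmetric uniform quantizer falls under case (ii). The asymmetric
quantizer $\delta_u\lfloor y/\delta_u\rfloor$ halts the gradient controller as
soon as all errors lie in $[0,\delta_u)$. Theorem~\ref{thm:quant} shows that a
different controller removes this residual error with the same distance sensor.
\end{remark}

\section{An illustrative example}\label{sec:example}

Exact bearings do not make the binary gradient controller
$\dot p_i=\sum_j\operatorname{sign}(e_{ij})\hat z_{ij}$ of \cite{sun} globally
convergent. Take the complete graph on four agents in the plane, with target
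\[
p_1^*=(0,3),\qquad p_2^*=(0,-3),\qquad p_3^*=(-4,0),\qquad p_4^*=(-6,0).
\]
All realizations are congruent and infinitesimally rigid, so this target is
nondegenerate.

Now move agent 4 to $(6,0)$. Then $e_{34}=8$ and the other five errors vanish.
These five errors are local coordinates modulo rigid motions, and
differentiation gives
\[
e_{34}=8+\tfrac58(e_{13}+e_{23}-e_{12})+\tfrac{\sqrt5}{4}(e_{14}+e_{24})
+\text{higher-order terms}.
\]
All five coefficients are smaller than $1$ in absolute value. This incorrect
shape is therefore a strict local minimum of $\sum|e_{ij}|$. The binary gradient
controller is the subgradient flow of that function, which cannot increase along
its Filippov solutions. An open set of initial configurations thus never reaches
the target.

By Theorems~\ref{thm:main} and~\ref{thm:caps}, the probing controllers converge
to the target shape almost surely from these initial configurations and from all
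others. They use the same six bits and no bearings.

\section{Concluding remarks}\label{sec:conclusion}

For almost every target on a connected undirected graph, synchronized agents can
attain the desired distances from any initial configuration using only the signs
of the distance errors. The limit is a realization of those distances. It is
congruent to a given target shape whenever that shape is globally rigid.

The results assume a common clock, exact motion, noise-free readings and the
same threshold at both ends of an edge. They do not address collision avoidance,
and they give no useful bound on the time needed to leave an incorrect
equilibrium. Asynchronous operation, noisy thresholds and directed sensing are
left open.

\end{document}
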